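# The Optimal Regret Constant in Online Stochastic Bin Packing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assigning virtual machines to servers leads to bin packing with $J$ item types and a finite, downward closed family $\mathcal C$ of feasible configurations. For an unknown number $n$ of permanent items drawn i.i.d. from an unknown distribution $F$, Gupta and Radovanovic proved the regret bound $\sqrt{8|\mathcal C|(n+|\mathcal C|)}$.

We determine the best possible coefficient of $\sqrt n$ for every $\mathcal C$ and every $F$. It is a constant $\rho(F)$ defined by a Brownian control problem. One deterministic algorithm, told neither $F$ nor $n$, has regret at most $(\rho(F)+o(1))\sqrt n$ for each fixed $F$. No algorithm that is not told $n$ achieves a smaller coefficient for all large $n$, even if it knows $F$. We show that $\rho(F)\le\sqrt{J/2\pi}$, and we evaluate it exactly on a family of instances where it has order $\sqrt J$.

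For finite $n$, we give a second, Lagrangian algorithm with regret at most $\sqrt{8J(\mathbf E[\mathrm{OPT}]+J)}$, however many configurations there are.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.3 [Probability and Statistics]

**Keywords:** Stochastic bin packing; Brownian control; Primal-Dual algorithm

## 1. MODEL AND NOTATION

Items arrive one at a time. Each has type $j\in[J]$ with probability $p_j$, independently, where $J\ge2$. We call this distribution $F$. The vector $a(t)$ counts the first $t$ items by type.

A configuration is a vector $c\in\mathbb Z_+^J$. The family $\mathcal C$ of feasible configurations is finite, contains every single item, and is closed under removing items. Items are packed on arrival and never move or leave. An *online algorithm* knows $\mathcal C$, may be randomized, and is not told the number of items.

Let $N_F^A(n)$ be the number of nonempty bins of algorithm $A$ after $n$ items, and let $N_F^{OPT}(n)$ be the offline minimum. The regret is
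$$R_F^A(n)=\mathbf E\big[N_F^A(n)\big]-\mathbf E\big[N_F^{OPT}(n)\big].$$

**Reservations:** Our algorithms reserve bins ahead of use. A reserved bin has a label $c\in\mathcal C$ and offers $c_j$ slots for type $j$. Its label may later be replaced by a larger one. Items go only into vacant slots of their own type, so every bin stays feasible.

### 1.1 Review of Earlier Work

**Finitely many item types:** For integer sizes, Csirik et al. [4] give a variant of Sum of Squares whose waste has the optimal order for every distribution. The closest work to ours is by Gupta and Radovanovic [8, 9]. Their algorithm PD-exp has regret at most $\sqrt{8|\mathcal C|(n+|\mathcal C|)}$ [8, Theorem 1]. These results do not identify the optimal constant.

**Real item sizes:** For one-dimensional items, Rhee and Talagrand [17] obtain regret $O(\sqrt n\log^{3/4}n)$, and Liu and Li [13] obtain $O(\sqrt n)$ when $n$ is known. Darmasubramanian et al. [5] obtain $\mathrm{OPT}+o(\mathrm{OPT})$ bins even in random order. These results use the ordering of sizes and do not cover general $\mathcal C$.

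**Bounded regret:** Banerjee and Freund [2] obtain bounded regret when $F$ and $n$ are known. In related matching models, Gupta [7] and Wei, Xu and Yu [18] obtain it at all times under a general position condition on the underlying LP. We impose no such condition, and our main concern is the instances on which regret of order $\sqrt n$ is unavoidable.

**Borrowed techniques:** Packing into reserved slots appears in [17, 13, 5], and the Gaussian limit of the offline optimum appears in [16]. Brownian control problems and their implementation by periodic review come from queueing theory [11, 10]. A square-root boundary like the one in Section 3.6 determines the anytime constant for prediction with two experts [12]. Section 2.2 uses exponential potentials [8, 15] and a self-tuning step size in the style of [1].

## 2. ALGORITHMS

For $a\ge0$, the configuration LP and its dual are
$$b(a)=\min\Big\{\sum_c x_c:\ x\ge0,\ \sum_c x_c\,c=a\Big\}=\max_{y\in D}\,y\cdot a,$$
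where $D=\{y\ge0:\ y\cdot c\le1\ \ \forall c\in\mathcal C\}$. Requiring $y\ge0$ loses nothing, because the positive part of a dual feasible vector is feasible. Rounding up a basic solution, and Jensen's inequality, give
$$b(a(n))\le N_F^{OPT}(n)\le b(a(n))+J,\qquad n\,b(p)\le\mathbf E\big[N_F^{OPT}(n)\big].\tag{1}$$

### 2.1 Bin Packing with the Optimal Constant

Let $S$ be the support of $F$. Discard all other types and the configurations containing them. Let $Y\subseteq D$ be the set of optimal dual solutions for $p$, and let $y^\circ$ be the average of its vertices. Define
$$\mathcal T=\{c:\ y\cdot c=1\ \ \forall y\in Y\},\qquad Q=\{y\ge0:\ y\cdot c=1\ \ \forall c\in\mathcal T\}.$$
We call $(S,\mathcal T)$ the *pattern* of $F$. Section 3.1 shows that $Q$ is a polytope and that $Y=Q\cap D$, so the pattern determines both.

A configuration is *exceptional* if it is contained in no member of $\mathcal T$. Let $\mathcal E$ be the set of these. An exceptional bin stays exceptional as it receives items. For $u,u'\in\mathbb R^{\mathcal E}$, write $u\preceq u'$ if $u'-u$ is a nonnegative combination of the vectors
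$$\mathbf 1_c\quad(c\in\mathcal E),\qquad \mathbf 1_{c'}-\mathbf 1_c\quad(c,c'\in\mathcal E,\ c\le c',\ c\ne c').$$
These represent creating and enlarging an exceptional bin.

Let $\Pi$ be a matrix whose $d$ rows form an orthonormal basis of $\mathcal T^\perp$. Put $Z(t)=\Pi a(t)$ and $\Sigma=\Pi\operatorname{diag}(p)\Pi^{\top}$. Let $W$ be a driftless Brownian motion with covariance $\Sigma$. For $u\ge0$ define
$$f(z,u)=\max_{y\in Q}\Big\{\Pi(y-y^\circ)\cdot z+\sum_{c\in\mathcal E}u_c(1-y\cdot c)\Big\}.$$

A *control* on a finite set $I=\{t_1<\dots<t_k\}\subset(0,\infty)$ is a sequence of random vectors $U_1\preceq\dots\preceq U_k$ in $\mathbb R_+^{\mathcal E}$ with the following property. For each $i$, the increments $(W(t_h)-W(t_{h-1}))_{h>i}$ are jointly independent of $(W(t_h),U_h)_{h\le i}$. Set
$$V=\sup_I\ \inf_{\text{controls on }I}\ \max_i\frac{\mathbf E f(W(t_i),U_i)}{\sqrt{t_i}},\qquad w=\mathbf E\max_{y\in Y}\Pi(y-y^\circ)\cdot W(1),$$
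and
$$\rho(F)=V-w.$$

Our algorithm solves finite versions of this problem on overlapping time windows and averages the solutions. It uses a quantizer $\chi_k:\mathbb R^d\to\mathbb R^d$. Cut the line into $k$ intervals of equal standard normal probability. Then $\chi_k$ replaces each coordinate by the normal conditional mean of its interval. Its range $\Gamma_k$ has $k^d$ points.

> **Algorithm Track$(S,\mathcal T)$**
>
> **Plan.** If $Q=Y$, let $U\equiv0$. Otherwise let $U(t)=\sum_{l\ge1}U^l(t)/k_l$, where $k_l=\lceil l^{1/4}\rceil$ and planner $l$ computes $U^l$ as follows.
>
> - Put $k=k_l$, $t_i=\lceil2^{l+i/k}\rceil$ for $0\le i\le k^2$, and $\Delta_i=t_i-t_{i-1}$. At time $t_0$, form $\hat\Sigma=\Pi\operatorname{diag}\big((a_j(t_0)+1)/t_0\big)\Pi^\top$.
> - Choose $v$ and vectors $u_i(\omega_1,\dots,\omega_i)\in\mathbb R_+^{\mathcal E}$ to minimize $v$, subject to $0=u_0\preceq u_1\preceq\cdots\preceq u_{k^2}$ and
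> $$\mathbf E_\omega f\Big(\hat\Sigma^{1/2}\sum_{h\le i}\sqrt{\Delta_h}\,\omega_h,\ u_i\Big)\le v\sqrt{t_i}\quad\text{for all }i.\tag{2}$$
> Here the $\omega_h$ are independent and uniform on $\Gamma_k$. This is a finite LP.
> - At time $t_i$, compute $\zeta_i=\hat\Sigma^{-1/2}(Z(t_i)-Z(t_{i-1}))/\sqrt{\Delta_i}$ and set $\omega_i=\chi_k(\zeta_i)$.
> - Let $U^l$ be zero until $t_1$, move linearly from $u_{i-1}$ to $u_i$ during $[t_i,t_{i+1}]$ for $1\le i<k^2$, and stay constant afterwards.
>
> **Fill.** On seeing item $t$:
>
> - Write $U(t)-U(t-1)$ as a nonnegative combination of the generators of $\preceq$. Let $\nu_c$ and $\nu_{cc'}$ be their cumulative coefficients so far. Bring the number of bins ever created with label $c\in\mathcal E$ to $\lceil\nu_c\rceil+|\mathcal C|$, and the number ever relabelled from $c$ to $c'$ to $\lfloor\nu_{cc'}\rfloor$. Let $\tilde U_c(t)$ count the bins now labelled $c$.
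> - Put $r(t)=a(t)-\sum_{c\in\mathcal E}\tilde U_c(t)\,c$, with $r(0)=0$.
> - Define $X(r)\in\mathbb R^{\mathcal T}$ by minimizing $\sum_cx_c$ subject to $\sum_cx_c\,c\ge r$, *without sign constraints*. Break ties by maximizing $\min_cx_c$, and then lexicographically.
> - Keep $\lceil\max_{0\le s\le t}X_c(r(s))\rceil$ bins with label $c$, for each $c\in\mathcal T$. Put the item in a vacant slot.

The pattern itself is learned from the input. Let $g_c(a)$ be the largest value of $x_c$ among optimal solutions of the LP $b(a)$.

> **Algorithm Track.** On seeing item $t$:
>
> - Let $\hat S$ be the set of types seen so far. Using only configurations on $\hat S$, let $\hat{\mathcal T}=\{c:\ g_c(a(t))>t^{3/4}\}$.
> - If $(\hat S,\hat{\mathcal T})$ is the pattern of some distribution, simulate Track$(\hat S,\hat{\mathcal T})$ on items $1,\dots,t$ and put item $t$ where the simulation does. Each pattern has its own supply of bins.
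> - Otherwise put the item alone in a new bin.

**Theorem 1.** *Fix $\mathcal C$ and $F$.*

*(a) Every online algorithm $A$, even one designed for $F$, satisfies*
$$\limsup_{n\to\infty}R_F^A(n)/\sqrt n\ \ge\ \rho(F).$$

*(b) Track, which depends only on $\mathcal C$, satisfies*
$$\mathbf E\big[N_F^{Track}(n)\big]\le\mathbf E\big[N_F^{OPT}(n)\big]+\big(\rho(F)+o(1)\big)\sqrt n .$$

Thus knowing the distribution is worth nothing at leading order. When $Q=Y$, which includes every $F$ with a unique dual optimum, the proof gives $\rho(F)=0$ and bounded regret.

The $o(1)$ term depends on $\mathcal C$ and $F$, and we claim no rate for it. Unlike PD-exp, Track estimates features of $F$, and it is not meant to be practical.

#### 2.1.1 Evaluating the constant

For even $J$, the *pairs instance* has equally likely types $L_i,S_i$ for $1\le i\le J/2$. Its maximal configurations are $\{L_i,S_i\}$ and $\{S_i,S_i\}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\beta\approx0.6399$ be the unique root of
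$$\beta\,\Phi(\beta)+\phi(\beta)=2\phi(0).$$

**Theorem 2.** *Always $0\le\rho(F)\le\sqrt{J/2\pi}$. For the pairs instance,*
$$\rho(F)=\big(\beta-\phi(0)\big)\sqrt{J/8}\approx0.0852\sqrt J .$$

For $J=2$ this is ordinary bin packing with equally likely sizes $3/5$ and $2/5$. The optimal coefficient there is about $0.1205$, while the bound of [8] has coefficient $\sqrt{40}\approx6.3$.

### 2.2 Bin Packing with a Guarantee for Every $n$

Our second algorithm prices item types, where PD-exp prices configurations. It does not estimate $F$. Let $m_j$ be the largest number of type $j$ items that fit in a bin, and let $s_j$ be the current number of vacant type $j$ slots. Initially $s=0$ and $P=0$.

> **Algorithm PD-slot.** For each item:
>
> - Before seeing it, set $\tau=\sqrt{5/2+2P/J}$ and define prices $y_j(s)=\frac1{m_j}(1+1/\tau)^{-s_j/m_j}$.
> - While some $c\in\mathcal C$ has $y(s)\cdot c\ge1$, reserve a bin with label $c$ and add $c$ to $s$.
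> - If the item has type $j$, add $y_j(s)$ to $P$, put the item in a vacant slot, and decrease $s_j$ by one.

**Theorem 3.** *For every $\mathcal C$, $F$ and $n$,*
$$\mathbf E\big[N_F^{PD\text{-}slot}(n)\big]\le\mathbf E\big[N_F^{OPT}(n)\big]+\sqrt{8J\big(\mathbf E[N_F^{OPT}(n)]+J\big)} .$$

This is always smaller than the bound of [8], since $J<|\mathcal C|$ and $N_F^{OPT}(n)\le n$. The number $|\mathcal C|$ can be exponential in $J$. By Theorems 1(a) and 2, the factor $\sqrt J$ is optimal up to an absolute constant.

## 3. PROOFS

We write $|\cdot|$ for the Euclidean norm. The letter $K$ denotes constants that may depend on $\mathcal C$ and $F$.

### 3.1 Preliminaries

We use three published results.

- **Strict complementarity [6].** A standard-form LP with a finite optimum has an optimal primal-dual pair in which a variable is positive exactly when its dual constraint is tight.
- **Sensitivity [14, Theorem 2.4].** Fix the matrix and objective of an LP. For any two right-hand sides that admit optima, each optimal solution for one lies within a constant times their distance of an optimal solution for the other.
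- **Berry–Esseen [3].** Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be i.i.d. with mean zero and identity covariance. On every convex set, the law of $m^{-1/2}\sum_i\xi_i$ differs from the standard normal law by at most $C_d\,\mathbf E|\xi_1|^3/\sqrt m$.

Since $p>0$ on $S$, an optimal dual vector cannot have a negative entry: its positive part would be strictly better. Strict complementarity therefore gives an optimal solution $x^\circ$ for $p$ with support exactly $\mathcal T$. The identity $p=\sum_{c\in\mathcal T}x_c^\circ c$ has three consequences.

- Every type occurs in a member of $\mathcal T$, so $Q\subseteq[0,1]^S$.
- Every $y\in Q$ has $y\cdot p=b(p)$, so $Y=Q\cap D$.
- $\Pi p=0$, so $Z$ is a mean-zero random walk. Its step covariance is $\Sigma$, which is positive definite.

By its definition, $y^\circ\cdot c<1$ for every $c\notin\mathcal T$. Hence for $y\in Q$ and small $\epsilon>0$, the point $y^\circ+\epsilon(y-y^\circ)$ lies in $Y$. In particular, $Q=Y$ whenever $Y$ is a single point.

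The function $f$ is a maximum of finitely many linear functions. It is therefore convex, positively homogeneous and Lipschitz. Taking $y=y^\circ$ gives, for some $\alpha>0$,
$$f(z,u)\ge\alpha|u|\ge0.\tag{3}$$

The vertices of $D$ outside $Y$ are strictly suboptimal at $p$. So $b(a(n))=\max_{y\in Y}y\cdot a(n)$ except with exponentially small probability, and both sides always lie in $[0,n]$. Also $(y-y^\circ)\cdot a(n)=\Pi(y-y^\circ)\cdot Z(n)$ for $y\in Q$. By (1) and the central limit theorem, with bounded second moments,
$$\mathbf E\big[N_F^{OPT}(n)\big]=n\,b(p)+w\sqrt n+o(\sqrt n).\tag{4}$$

### 3.2 Proof of Theorem 1(a)

Let $N_c(t)$ count the algorithm's bins with content $c\ne0$. Let $N(t)$ be their total, and put $N_{\mathcal E}(t)=(N_c(t))_{c\in\mathcal E}$. For any $y\in Q$,
$$N(t)=y\cdot a(t)+\sum_cN_c(t)(1-y\cdot c).$$
A configuration outside $\mathcal E$ is contained in a member of $\mathcal T$, so its term is nonnegative. Dropping these terms and maximizing over $y$ gives
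$$N(t)\ge y^\circ\cdot a(t)+f\big(Z(t),N_{\mathcal E}(t)\big).\tag{5}$$
Because items never move, $N_{\mathcal E}(t)$ is nondecreasing for $\preceq$.

Let $v=\limsup_n(\mathbf EN(n)-nb(p))/\sqrt n$. We may assume $v<\infty$. Fix $I=\{t_1,\dots,t_k\}$. By (3) and (5), the random vectors
$$n^{-1/2}\big(Z(\lfloor nt_i\rfloor),\,N_{\mathcal E}(\lfloor nt_i\rfloor)\big)_{i\le k}$$
are bounded in $L^1$, and hence tight. A subsequence converges in law to some $(W(t_i),U_i)_{i\le k}$.

The order constraints are closed, and independence of later increments from the past survives weak limits. So $(U_i)$ is a control. Since $f$ is continuous, homogeneous and nonnegative, Fatou's lemma and (5) give $\mathbf Ef(W(t_i),U_i)\le v\sqrt{t_i}$ for every $i$.

As $I$ was arbitrary, $v\ge V$. Subtracting (4) proves the claim. ∎

### 3.3 From a plan to a packing

The first lemma shows that Fill attains (5) up to a bounded expected error.

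**Lemma 1.** *Let $(S,\mathcal T)$ be the pattern of $F$. Suppose $U(t)\in\mathbb R_+^{\mathcal E}$ is determined by the first $t$ items, starts at zero, and is nondecreasing for $\preceq$. Suppose also that $|U(t)-U(t-1)|\le\epsilon_t$ for a deterministic sequence $\epsilon_t\to0$. Then Fill is feasible, and its number of bins satisfies*
$$\mathbf EN(n)\le n\,b(p)+\mathbf Ef(Z(n),U(n))+O(1).$$

*Proof.* **Feasibility.** We have $U_c=\nu_c+\sum_{c''}\nu_{c''c}-\sum_{c'}\nu_{cc'}$. Comparing this with its rounded version gives
$$0\le U_c(t)\le\tilde U_c(t)\le U_c(t)+2|\mathcal C|+1.$$
So the relabellings can be carried out by treating labels in order of increasing size.

By duality, the LP defining $X(r)$ has value $\max_{y\in Q}y\cdot r$ for every $r$. Its optimal solutions have a fixed coordinate sum. The first tie-break therefore leaves a nonempty compact set, and the second leaves one point.

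The labels in $\mathcal T$ provide at least $r_j(t)$ slots of each type $j$. All labels together thus provide at least $a_j(t)$ such slots, and item $t$ finds a vacant one. This argument holds for every input sequence on $S$.

**Cost.** We have
$$\sum_c\tilde U_c(n)+\sum_cX_c(r(n))=y^\circ\cdot a(n)+f(Z(n),\tilde U(n)).$$
As $f$ is Lipschitz, it remains to show that $\max_{s\le n}X_c(r(s))-X_c(r(n))$ has bounded expectation for each $c\in\mathcal T$.

The map $X$ is positively homogeneous. It is also Lipschitz, with some constant $L$. To see this, apply the sensitivity theorem to each objective in turn, adding the earlier optimal values as constraints. Since $x^\circ$ is a minimizer for $r=p$, we have $\gamma:=\min_cX_c(p)>0$.

Put $e(s)=r(s)-sp$. Then
$$X_c(r(s))\le\tfrac snX_c(r(n))+L\big|e(s)-\tfrac sne(n)\big|,\qquad X_c(r(n))\ge\gamma n-L|e(n)|.$$
Combining these,
$$X_c(r(s))-X_c(r(n))\le L|e(n)-e(s)|+\tfrac{n-s}{n}\big(2L|e(n)|-\gamma n\big).\tag{6}$$
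Let $\eta=\gamma/(3L)$ and
$$G_n=\max_{0\le s\le n}\big(|e(n)-e(s)|-\eta(n-s)\big)\ge0.$$
Since $e(0)=0$, we have $|e(n)|\le G_n+\eta n$. So the right side of (6) is at most $3LG_n$.

Because $\epsilon_t\to0$, the change in $\tilde U$ contributes at most $K+\eta(n-s)/2$ to $|e(n)-e(s)|$. Therefore
$$\mathbf EG_n\le K+\sum_{m\ge1}2m\,\mathbf P\big(|a(m)-mp|>\eta m/2\big),$$
which is finite by Hoeffding's inequality. ∎

### 3.4 The cost of the plan

**Lemma 2.** *Let $(S,\mathcal T)$ be the pattern of $F$, with $Q\ne Y$. The process $U$ built by Plan satisfies the hypotheses of Lemma 1, and*
$$\mathbf Ef(Z(n),U(n))\le(V+o(1))\sqrt n.$$

*Proof.* Steps 1–4 concern one planner $l$, with $k=k_l$. Their $o(\cdot)$ terms refer to $l\to\infty$ and are uniform in $i$.

**Step 1: deterministic bounds.** We always have $\|\hat\Sigma\|\le2$. The choice $u_i\equiv0$ in (2) thus shows that the optimal $v$ is at most $K$. By (3), $\mathbf E_\omega|u_i|\le K\sqrt{t_i}$.

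Each sequence $\omega$ has probability $k^{-dk^2}=2^{-o(l)}$. Hence, on every sequence,
$$|u_i|\le2^{l/2+o(l)}.\tag{7}$$
Since $\Delta_i\ge2^{l-o(l)}$, the process $U^l$ changes by at most $2^{-l/2+o(l)}$ per item. These bounds are summable in $l$, and each planner stops moving at a fixed time. This gives the required sequence $\epsilon_t\to0$. The other hypotheses of Lemma 1 hold by construction.

Let $\mathcal G$ be the event $\|\hat\Sigma-\Sigma\|\le2^{-l/3}$. Chebyshev's inequality gives $\mathbf P(\mathcal G^c)\le K2^{-l/3}$. In Steps 2 and 3 we condition on the first $t_0$ items and assume $\mathcal G$.

**Step 2: the LP has value at most $V+o(1)$.** Take a control $(U_i)$ on $\{t_i-t_0:1\le i\le k^2\}$ with value at most $V+1/l$. It is integrable by (3).

Write the increments of $W$ as $\sqrt{\Delta_h}\,\Sigma^{1/2}\xi_h$, with $\xi_h$ independent and standard normal. Put $\omega_h=\chi_k(\xi_h)$. The $\omega_h$ are independent and uniform on $\Gamma_k$, and $\mathbf E[\xi_h\mid\omega]=\omega_h$.

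Define $u_i=\mathbf E[U_i\mid\omega]$. Conditional expectation preserves nonnegativity and the order $\preceq$. By the independence in the definition of a control, $u_i$ depends only on $\omega_1,\dots,\omega_i$. Jensen's inequality gives
$$\mathbf E_\omega f\Big(\Sigma^{1/2}\sum_{h\le i}\sqrt{\Delta_h}\,\omega_h,\ u_i\Big)\le(V+1/l)\sqrt{t_i}.$$
Replacing $\Sigma$ by $\hat\Sigma$ changes the left side by $o(\sqrt{t_i})$, which proves the claim.

**Step 3: passing to the real input.** From now on $u_i$ denotes the planner's LP solution, evaluated at $\omega_h=\chi_k(\zeta_h)$. The $\zeta_h$ are independent, with mean zero and bounded fourth moments.

We have $\hat\Sigma^{-1/2}\Sigma^{1/2}=\mathrm{Id}+O(2^{-l/3})$. Applying this matrix to a standard normal vector changes its law by $O(2^{-l/3})$ in total variation. The cells of $\chi_k$ are convex, so Berry–Esseen yields
$$\big|\mathbf P(\omega_h=x)-k^{-d}\big|\le K2^{-l/3}\qquad(x\in\Gamma_k).\tag{8}$$
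Every sequence $(\omega_1,\dots,\omega_{k^2})$ therefore has $1+o(1)$ times its uniform probability. Since $f\ge0$, inequality (2) holds under the real law with $v$ replaced by $V+o(1)$.

Next we remove the quantization. The errors $\zeta_h-\omega_h$ are independent. The points of $\Gamma_k$ average to zero and have mean norm at most $\sqrt d$. So by (8), the means of the errors have norm at most $Kk^d2^{-l/3}$.

The second moments of the errors are $o(1)$. Indeed, $\chi_k$ tends to the identity uniformly on compact sets, $|\chi_k(z)|\le|z|+\sqrt d$, and the fourth moments of $\zeta_h$ are bounded. Consequently
$$\mathbf E\Big|\sum_{h\le i}\sqrt{\Delta_h}(\zeta_h-\omega_h)\Big|^2\le o(t_i)+k^2t_i\big(Kk^d2^{-l/3}\big)^2=o(t_i).$$
Since $\hat\Sigma^{1/2}\sum_{h\le i}\sqrt{\Delta_h}\,\zeta_h=Z(t_i)-Z(t_0)$, we obtain
$$\mathbf Ef\big(Z(t_i)-Z(t_0),u_i\big)\le(V+o(1))\sqrt{t_i}.\tag{9}$$

**Step 4: the whole window.** By (7), the event $\mathcal G^c$ contributes at most $K2^{-l/3}\big(\sqrt{t_i}+2^{l/2+o(l)}\big)=o(\sqrt{t_i})$. So (9) also holds unconditionally.

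For $n\in[t_i,t_{i+1}]$ with $i\ge1$, the vector $U^l(n)$ is a deterministic convex combination of $u_{i-1}$ and $u_i$. For $i=0$ it equals $u_0$. The corresponding grid times are within $o(n)$ of $n$, and $\mathbf E|Z(t_0)|\le K2^{l/2}$. Convexity and the Lipschitz property of $f$ now give
$$\mathbf Ef(Z(n),U^l(n))\le(V+o(1))\sqrt n+K2^{l/2}\qquad(2^l\le n\le2^{l+k_l}).\tag{10}$$
With (3), this implies for all $n$ and $l$ that
$$\mathbf E|U^l(n)|\le K\sqrt{\min(n,2^{l+k_l})}.\tag{11}$$

**Step 5: averaging the planners.** Let $2^q\le n<2^{q+1}$. Planners with $l>q$ contribute nothing to $U(n)$.

Planners with $l+k_l\le q$ have finished. By (11), their total contribution has expected norm at most
$$K\sum_{l:\ l+k_l\le q}2^{(l+k_l)/2}/k_l=o(\sqrt n),$$
because the integers $l+k_l$ are distinct and $k_l\to\infty$.

Call the remaining planners active. For large $q$ there are $k_q-1$ or $k_q$ of them, and each has $k_l\in\{k_q-1,k_q\}$. Their total weight $\Lambda=\sum_{l\text{ active}}1/k_l$ is thus $1+o(1)$. By (11), dividing their weights by $\Lambda$ changes $U(n)$ by $o(\sqrt n)$ in expected norm. Convexity and (10) give
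$$\begin{aligned}\mathbf Ef(Z(n),U(n))&\le\sum_{l\text{ active}}\frac{\mathbf Ef(Z(n),U^l(n))}{\Lambda k_l}+o(\sqrt n)\\&\le(V+o(1))\sqrt n+\frac K{k_q}\sum_{l\le q}2^{l/2}.\end{aligned}$$
The last term is $o(\sqrt n)$. ∎

### 3.5 Proof of Theorem 1(b)

First consider Track$(S,\mathcal T)$ with the true pattern. If $Q\ne Y$, Lemmas 1 and 2 and equation (4) bound its regret by $(\rho(F)+o(1))\sqrt n$.

If $Q=Y$, then $f(z,u)\ge f(z,0)$ for all $u\ge0$, so $V=w$ and $\rho(F)=0$. Lemma 1 with $U\equiv0$ gives
$$\mathbf EN(n)\le\mathbf E\max_{y\in Y}y\cdot a(n)+O(1),$$
and the regret is bounded by (1).

It remains to bound the cost of wrong guesses. Each $g_c$ is positively homogeneous, and it is Lipschitz by two applications of the sensitivity theorem. Also $g_c(p)>0$ exactly when $c\in\mathcal T$. Hence, for all large $t$, the inequality $|a(t)-tp|\le t^{2/3}$ implies $(\hat S,\hat{\mathcal T})=(S,\mathcal T)$. By Hoeffding's inequality, the expected total number of wrong guesses is finite.

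Each real bin in a pattern's supply holds a subset of the items of the corresponding simulated bin, so it is feasible. Each wrong guess opens at most one bin. Thus Track uses at most as many bins as Track$(S,\mathcal T)$, plus the number of wrong guesses. ∎

### 3.6 Proof of Theorem 2

Restricting the maximum in $f$ to $Y$ gives $V\ge w\ge0$. Let $G$ have independent $N(0,p_j)$ coordinates, so that $W(1)$ has the law of $\Pi G$. The zero control and the inclusion $Q\subseteq[0,1]^S$ give
$$V\le\mathbf E\max_{y\in Q}y\cdot G\le\sum_j\sqrt{p_j/2\pi}\le\sqrt{J/2\pi}.$$

In the pairs instance, $\mathcal T$ consists of the configurations $\{L_i,S_i\}$ and $\mathcal E$ consists of the configurations $\{S_i,S_i\}$. The order $\preceq$ is coordinatewise. Write $y_{S_i}=\theta_i$ and $y_{L_i}=1-\theta_i$. Then $Q$ is given by $\theta_i\in[0,1]$, and $Y$ by $\theta_i\in[0,\frac12]$.

Put $\sigma=\sqrt{2/J}$. The rescaled differences $a_{S_i}-a_{L_i}$ converge to $\sigma B_i$, where the $B_i$ are independent standard Brownian motions. With $\xi_i=2u_i/\sigma$,
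$$f=\sum_i\Big(\frac\sigma4B_i+\frac\sigma2|B_i-\xi_i|\Big),\qquad w=\phi(0)\sqrt{J/8}.$$
So $\mathbf Ef$ is $\sqrt{J/8}$ times the average over pairs of $\mathbf E|B_i-\xi_i|$, where each $\xi_i$ is nonnegative and nondecreasing in time. We must show that $V=\beta\sqrt{J/8}$.

Define $\psi$ by $\psi(0)=0$ and
$$\psi'(z)=\frac2{\phi(z)}\int_{-\infty}^z(\beta-|x|)\phi(x)\,dx\quad(z\le\beta),\qquad\psi'(z)=0\quad(z\ge\beta).$$
The equation defining $\beta$ says that the integral vanishes at $z=\beta$. The integrand is negative below $-\beta$ and positive on $(-\beta,\beta)$, so $\psi'\le0$. For $z\le0$ we have $\psi'(z)=2\beta\Phi(z)/\phi(z)-2$, which is bounded. Hence $\psi$ is Lipschitz.

For $z\le\beta$ we have $\psi''=2(\beta-|z|)+z\psi'$, which vanishes at $\beta$. So $\psi\in C^2$ and
$$\tfrac12\psi''(z)-\tfrac z2\psi'(z)\ge\beta-|z|,\quad\text{with equality for }z\le\beta.\tag{12}$$

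**Upper bound.** For each pair take $\xi(t)=\sup_{0\le s\le t}(B(s)-\beta\sqrt s)$, and put $H(s)=e^{-s/2}(B(e^s)-\xi(e^s))$. Then $H\le\beta$, and $\xi$ increases only when $H=\beta$, where $\psi'=0$. By Brownian scaling, the law of $H(s)$ does not depend on $s$. Itô's formula and (12) give
$$0=\mathbf E\psi(H(1))-\mathbf E\psi(H(0))=\beta-\mathbf E|H(0)|.$$
Restricting $\xi$ to any finite $I$ gives a control. Hence $V\le\beta\sqrt{J/8}$.

**Lower bound.** Take any control of finite value on the times $t_h=e^{h\epsilon}$, $0\le h\le k$. For one pair put $H_h=(B(t_h)-\xi(t_h))/\sqrt{t_h}$. Since $\xi$ is nondecreasing,
$$H_{h+1}\le e^{-\epsilon/2}H_h+\sqrt{1-e^{-\epsilon}}\;g,$$
where $g$ is standard normal and independent of $H_h$.

The right side is distributed as an Ornstein–Uhlenbeck process run for time $\epsilon$ from $H_h$. Its generator is the operator in (12), and its mean absolute value stays below $\mathbf E|H_h|+\sqrt\epsilon$ during that time. As $\psi$ is nonincreasing, Dynkin's formula gives
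$$\mathbf E\psi(H_{h+1})-\mathbf E\psi(H_h)\ge\epsilon\big(\beta-\mathbf E|H_h|-\sqrt\epsilon\big).$$
Let $\mu$ be the maximum over $h$ of the average over pairs of $\mathbf E|H_h|$. Sum over $h<k$, average over pairs, and use that $\psi$ is Lipschitz. This gives
$$K\mu\ge k\epsilon(\beta-\mu-\sqrt\epsilon).$$
Letting $k\to\infty$ and then $\epsilon\to0$ shows that $V\ge\beta\sqrt{J/8}$. ∎

### 3.7 Proof of Theorem 3

Put $q=1+1/\tau$ and $\Psi=(\tau+1)\sum_jq^{-s_j/m_j}\ge0$. This potential changes in three ways.

**Reservations.** Concavity gives $1-q^{-x}\ge x/(\tau+1)$ for $x\in[0,1]$. Since $c_j\le m_j$, reserving $c$ lowers $\Psi$ by at least $y(s)\cdot c\ge1$. So the loop terminates.

At termination $y(s)\in D$. Moreover every $s_j\ge1$, since otherwise the configuration of $m_j$ items of type $j$ would have total price $1$. Hence the item finds a slot.

**Arrivals.** Convexity gives $q^{1/m_j}-1\le1/(m_j\tau)$. So an item of type $j$ raises $\Psi$ by at most $(1+1/\tau)\,y_j(s)$.

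**Increases in $\tau$.** The derivative of $(\tau+1)q^{-x}$ in $\tau$ is $q^{-x}(1+x/\tau)$. For $x\ge1$ this is at most $1$, by Bernoulli's inequality. For $x\in[0,1]$ it is at most
$$\Big(1-\frac x{\tau+1}\Big)\Big(1+\frac x\tau\Big)\le1+\frac1{4\tau(\tau+1)}.$$
Let $\tau_t\ge1$ be the value used for item $t$. All increases in $\tau$ together raise $\Psi$ by at most $J(\tau_n-\tau_1)+\frac J4\ln2$.

Let $P_t$ be the value of $P$ after item $t$. Initially $\Psi=J(\tau_1+1)$. The number of reserved bins is therefore at most
$$P_n+\sum_{t\le n}\frac{P_t-P_{t-1}}{\tau_t}+J\Big(\tau_n+1+\frac{\ln2}4\Big).$$
Since $P_t-P_{t-1}\le1$ and $J\ge2$, we have $\tau_t^2\ge3/2+2P_t/J$. Comparison with an integral bounds the sum by $J\big(\sqrt{3/2+2P_n/J}-\sqrt{3/2}\big)$. As $1+\frac14\ln2<\sqrt{3/2}$, the number of bins is at most
$$P_n+J\sqrt{3/2+2P_n/J}+J\sqrt{5/2+2P_n/J}\ \le\ P_n+\sqrt{8J(P_n+J)}.$$

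The prices charged to each item lie in $D$ and are fixed before its type is seen. Hence $\mathbf EP_n\le n\,b(p)\le\mathbf E[N_F^{OPT}(n)]$ by (1). Jensen's inequality completes the proof. ∎
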